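# Lossless Block Compression for Decoding Sticky Hidden Markov Models and Its Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Inference in Hidden Markov Models (HMM) for copy number data can be accelerated by grouping consecutive observations into blocks and allowing one hidden state per block. The blocks are chosen before the parameters are known, with no guarantee that the decoded segmentation is unchanged. We ask which blocks are safe for all parameter values at once, and how long they are.

**Results:** We consider HMMs with any number of states, emissions from a regular exponential family of dimension $D$, and transitions that satisfy a stickiness condition with parameter $\lambda$. The coarsest partition that retains a Viterbi path of every such model cuts exactly where the fused lasso fit of some one-dimensional projection of the data jumps. It also retains a most probable path after the parameters are integrated out, for any prior on these models. No summary of the data that preserves the Viterbi paths, in any format, can be coarser. For standard Gaussian noise and fixed $D$, the compression ratio is asymptotic to $\pi^2(2\log\lambda)^{D-1}/(12\,(D-1)!\,\lambda^2)$ as $\lambda\to\infty$. If $D$ grows with $\lambda$, the ratio passes from 0 to 1 at $D=2\log\lambda$, in a window of width $\sqrt{\log\lambda}$.

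**Conclusions:** For sticky models, block compression can be exact for decoding and has a unique optimal form. Under Gaussian noise, it ceases to compress once more than about $2\log\lambda$ samples are analyzed jointly. The results concern most probable paths; posterior sampling on blocks remains approximate.

## Background

Pelleg and Moore [1] accelerated $k$-means by assigning all points in a cell of a $kd$-tree at once, and their method returns exactly what $k$-means would have returned. Mahmud and Schliep [2] carried this idea over to HMMs for copy number variation. They compress the sequence once, keep the length and the first two moments of each block, and discard the *weak state paths*, those that switch inside a block. Exactness is lost in the transfer. Their error bound concerns one block and one parameter value, although the same blocks must serve every parameter value visited later. Wavelet-based successors [3,4] are also approximate, and exact decoding from repeated substrings [5] needs discrete emissions.

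This suggests a question. *Which blocks can be given their most likely state as a unit, without error, whatever the parameters turn out to be?* Mahmud and Schliep name the joint analysis of several samples as a future direction, so we also ask how the answer depends on the dimension.

Several earlier results are close. Level sets of the fused lasso solve two-label segmentation problems [6], which is the two-state symmetric case of our first theorem. Vu [7] showed that the fused lasso is a computationally minimal reduction for total variation penalized estimation in exponential families. Those problems are convex, and decoding with three or more states is not. The fused lasso has also been used to propose change points, with guarantees that hold approximately or under a model for the data [8,9]. Convex hulls of partial sums give exact pruning rules for change point algorithms [10-12]. These rules give necessary conditions, but do not identify the smallest set of cuts for a class of HMMs.

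On the probabilistic side, the valleys used below are the $h$-extrema of Neveu and Pitman [13], which Schertzer [14] related to the Brownian taut string. Explicit constants for that string are computed in [15], and we claim no priority for the one-dimensional case of our formula. We rely on the convex hull formulas of Kabluchko, Vysotsky and Zaporozhets [16]. The same authors found a transition at logarithmic dimension for absorption of the origin by a random walk [17], and our threshold is a counterpart of theirs.

In summary, we

- determine the coarsest lossless compression for decoding sticky HMMs, with parameters fixed or integrated out,
- find its compression ratio under Gaussian noise, with the leading constant, in every fixed dimension, and
- locate the dimension at which this ratio rises to one.

## Methods

### HMM

The observations are $o_1,\dots,o_T$. An HMM has states $1,\dots,N$, positive transition probabilities $a_{ij}$ and positive initial probabilities $\pi_i$. State $i$ emits with density $\exp(\langle\eta_i,\phi(o)\rangle-\psi(\eta_i))$ relative to a fixed measure.

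The exponential family is fixed and *regular*: its natural parameter space is open, and $\phi(o)\in\mathbb R^D$ is not confined to an affine hyperplane. We put $y_t=\phi(o_t)$, assumed to lie in the convex support of $\phi$, and $Y_k=y_1+\dots+y_k$. Examples include:

- Gaussians with a known common variance, and Poisson read counts ($D=1$);
- Gaussians with state-specific variances as in [2], where $\phi(o)=(o,o^2)$;
- $D$ Gaussian samples with a common state path.

### Sticky models

Introduce a symbol $0$ for the two ends of the sequence, with $a_{0i}=\pi_i$ and $a_{i0}=1$. The cost of a detour from $i$ to $k$ through the state $j$ is
$$d(i,j,k)=\log\frac{a_{jj}\,a_{ik}}{a_{ij}\,a_{jk}}.$$
An HMM is **$\lambda$-sticky** if, for all distinct states $i,j$,
$$d(i,j,k)\ge2\lambda\|\eta_i-\eta_j\|\ \ (k\ne j),\qquad d(k,i,j)\ge2\lambda\|\eta_i-\eta_j\|\ \ (k\ne i),\tag{1}$$
with $\lambda$ in place of $2\lambda$ when $k=0$. Throughout, $\lambda>0$ and $h=2\lambda$.

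**Remark 1** Take the symmetric Gaussian HMM of [2], with uniform initial distribution, variance $\sigma^2$ and $y_t=o_t/\sigma$. Let $\beta=\log(a_{ii}/a_{ij})>0$, and let $R$ be the largest distance between two means. Every detour costs $\beta$ or $2\beta$, so the model is $\lambda$-sticky for $\lambda=\beta\sigma/(2R)$. Only a lower bound on this ratio is needed in advance.

### Fused lasso based sequence compression

For a unit vector $v\in\mathbb R^D$, let $u(v)\in\mathbb R^T$ be the fused lasso fit of the projected data, that is, the minimizer of
$$\tfrac12\sum_t(u_t-\langle v,y_t\rangle)^2+\lambda\sum_t|u_{t+1}-u_t|.$$
We cut between $t$ and $t+1$ when $t$ belongs to
$$J_\lambda=\{t:\ u_t(v)\ne u_{t+1}(v)\text{ for some unit }v\}.$$
The **summary** consists of $J_\lambda$ and the sum of the $y_t$ in each block. For $\phi(o)=(o,o^2)$ this is the storage format of [2]. A state path is a **block path** if it switches only at positions in $J_\lambda$.

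For a unit $v$ and $c\in\mathbb R$, write $F(k)=\langle v,Y_k\rangle-ck$. Call $t$ a **valley** for $(v,c)$ if there are $r<t<s$ in $\{0,\dots,T\}$ with
$$F(k)>F(t)\ \ (r\le k\le s,\ k\ne t),\qquad F(r)>F(t)+h,\qquad F(s)>F(t)+h.$$
The required rise is $\lambda$ instead of $h$ at $r=0$ and at $s=T$.

**Lemma 1.** *Position $t$ is a valley for $(v,c)$ if and only if $u_t(v)<c<u_{t+1}(v)$. Hence $J_\lambda$ is the set of all valleys.*

**Lemma 2.** *Let $a<t<b$. Suppose that for some $\bar y\in\mathbb R^D$ we have $\|Y_k-Y_l-(k-l)\bar y\|\le h$ for all $k,l\in[a,b]$. If $t$ is a valley for $(v,c)$, then $F(k)>F(t)$ for all $k\in[a,b]\setminus\{t\}$. In particular, $(t,Y_t)$ is a vertex of the convex hull of $\{(k,Y_k):a\le k\le b\}$.*

*Proof.* See Appendix.

### Computing the blocks

For $D=1$, one fused lasso fit gives $J_\lambda$ in $O(T)$ time [18]. For larger $D$, a superset is easy to obtain. Bisect $[0,T]$ recursively, stopping at an interval when all its partial sums are within $\lambda$ of their chord. Then cut at the vertices of the convex hull of the points $(k,Y_k)$ in that interval.

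**Proposition 1.** *These cuts contain $J_\lambda$, and for $D\le2$ they are found in $O(T\log T)$ time. Suppose the $y_t$ are i.i.d. from a fixed law that has an exponential moment and puts no mass on any affine hyperplane. Then for $\lambda\ge2$ the expected number of cuts is $O\big((1+T\lambda^{-2}\log\lambda)(\log\lambda)^D\big)$.*

*Proof.* See Appendix.

Given $T'$ blocks, the best block path of any model is found in $O(T'N(N+D))$ time.

## Results

All proofs are in the Appendix.

### Lossless decoding

**Theorem 1.** *The following hold for every observation sequence.*

*(a) Every $\lambda$-sticky HMM has a Viterbi path that is a block path.*

*(b) For every prior $\nu$ on $\lambda$-sticky HMMs with $N$ states, some maximizer of $Q\mapsto\int P(Q,O\mid\theta)\,\nu(d\theta)$ is a block path.*

*(c) For every $t\in J_\lambda$, some symmetric two-state $\lambda$-sticky HMM has a unique Viterbi path, and this path switches at $t$.*

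*(d) Two sequences of length $T$ share a Viterbi path under every $\lambda$-sticky HMM if and only if they have the same summary.*

By (a) and (c), a partition is lossless for this class exactly when its cuts contain $J_\lambda$. By (d), the summary is a function of any other representation of the data from which a Viterbi path of each of these models can be recovered.

**Remark 2** The approximate sampler of [2] targets the posterior restricted to paths that are constant on blocks. With our blocks and a prior supported on $\lambda$-sticky models, part (b) shows that this restriction keeps a mode of the marginal posterior of the path.

### Compression ratio

Let $\gamma_D(\lambda)$ be the probability that a given position is a valley, for some $(v,c)$, in a two-sided i.i.d. $\mathcal N(0,I_D)$ sequence.

**Theorem 2.** *Fix $D\ge1$.*

*(a) As $\lambda\to\infty$,*
$$\gamma_D(\lambda)\sim\frac{\pi^2}{12\lambda^2}\cdot\frac{(2\log\lambda)^{D-1}}{(D-1)!}.$$

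*(b) Let $y_t=f_t+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,I_D)$ and the deterministic signal $f$ changes value $K$ times. For $\lambda\ge2$,*
$$\big|\mathbb E|J_\lambda|-\gamma_D(\lambda)T\big|\le C_D(K+1)(\log\lambda)^{D+2}.$$

The constant $C_D$ does not depend on the sizes or positions of the changes.

### Many samples

**Theorem 3.** *Let $\lambda\to\infty$, put $\ell=2\log\lambda$, and let $D$ depend on $\lambda$.*

*(a) If $D/\ell\to\alpha\in(0,1)$, then $\gamma_D(\lambda)=\lambda^{-2(1-\alpha+\alpha\log\alpha)+o(1)}$.*

*(b) If $(D-\ell)/\sqrt\ell\to x\in[-\infty,\infty]$, then $\gamma_D(\lambda)\to\Phi(x)$, where $\Phi$ is the standard normal distribution function.*

## Discussion

### Decoding vs. sampling

Every weak state path has positive posterior probability, so discarding such paths changes the posterior. Theorem 1 preserves its mode only. Part (b) also requires the conjugate priors of [2] to be restricted to the models satisfying (1). A class of models narrower than (1) may admit fewer cuts.

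### Width parameter

The width in [2] is read off the knee of an empirical curve, whereas $\lambda$ is determined by the models one wishes to decode. In the setting of Remark 1 with $D=1$, the compression ratio for large $\lambda$ is about $\pi^2R^2/(3\beta^2\sigma^2)$.

Lossless compression therefore pays most when there are many individually uninformative observations. Replacing each probe by $b$ probes with $b$ times the variance multiplies both $T$ and $\lambda^2$ by $b$ at fixed $\beta$. The leading term in the number of blocks is then unchanged. For probes with a high signal-to-noise ratio, $\lambda$ can be below one and the asymptotic formulas do not apply. We have not run experiments.

## Conclusions

For sticky HMMs there is a single coarsest set of blocks that is safe for decoding under all parameter values. Under Gaussian noise and for large $\lambda$, its blocks have average length of order $\lambda^2$ for one sample. Each of a bounded number of further samples costs a factor of order $\log\lambda$. Beyond about $2\log\lambda$ samples, every lossless partition must cut at almost every position.

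The leading constant for non-Gaussian sufficient statistics remains open, including the statistic $(o,o^2)$. For these, Proposition 1 gives only an upper bound.

## Appendix

### Proof of Lemma 1

Write $u=u(v)$ and $z_k=\sum_{l\le k}(u_l-\langle v,y_l\rangle)$. The optimality conditions are
$$z_0=z_T=0,\qquad|z_k|\le\lambda,\qquad z_k=\lambda\,\mathrm{sign}(u_{k+1}-u_k)\ \text{ if }u_{k+1}\ne u_k.\tag{2}$$
Put $H(k)=F(k)+z_k=\sum_{l\le k}(u_l-c)$.

Suppose $t$ is a valley. Then $H(r),H(s)>F(t)+\lambda\ge H(t)$, so all minimizers of $H$ on $[r,s]$ are interior. At the first minimizer $k$ we have $u_k<c\le u_{k+1}$, hence $z_k=\lambda$. This gives $F(k)+\lambda=H(k)\le F(t)+\lambda$, which forces $k=t$. At the last minimizer we have $u_k\le c<u_{k+1}$, and again $k=t$. Thus $u_t<c<u_{t+1}$.

Conversely, suppose $u_t<c<u_{t+1}$, so that $z_t=\lambda$. Let $t+1,\dots,s$ be the maximal run on which $u_l>c$. For $t<k\le s$ we have $H(k)>H(t)$, that is, $F(k)>F(t)+\lambda-z_k\ge F(t)$. Moreover $z_s=-\lambda$ if $s<T$ and $z_s=0$ if $s=T$, which gives the required rise. The left side is symmetric.

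The last assertion follows because $u(-v)=-u(v)$. ∎

### Proof of Lemma 2

Suppose $F(k)\le F(t)$ for some $k\in(t,b]$. Then $t<s<k$, so $F(s)$ exceeds both $F(t)$ and $F(k)$ by more than $h$. On $[a,b]$, the function $F$ is a linear function plus a function of oscillation at most $h$. If the slope is nonpositive, then $F(s)-F(t)\le h$. Otherwise $F(s)-F(k)\le h$. Both are contradictions. The left side is symmetric. ∎

### Proof of Theorem 1

Put $q_0=q_{T+1}=0$ and
$$\kappa_i=\psi(\eta_i)-\log a_{ii},\qquad w(i,j)=\log(a_{jj}/a_{ij}),\qquad w(i,0)=0.$$
Then $\log P(Q,O\mid\theta)$ equals the score
$$S(Q)=\sum_{t=1}^T(\langle\eta_{q_t},y_t\rangle-\kappa_{q_t})-\sum_{t=0}^Tw(q_t,q_{t+1}),$$
and $d(i,j,k)=w(i,j)+w(j,k)-w(i,k)$. Call any triple $(\eta,\kappa,w)$ with $w(i,i)=w(i,0)=0$ *sticky* if it satisfies (1), whether or not it comes from an HMM. The sticky triples form a convex set.

**(a)** We show that the score of every sticky triple is maximized by a block path. For $\eta_i\ne\eta_j$ let
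$$\Delta_{ij}=\|\eta_j-\eta_i\|,\qquad v_{ij}=(\eta_j-\eta_i)/\Delta_{ij},\qquad c_{ij}=(\kappa_j-\kappa_i)/\Delta_{ij}.$$
First assume that the $\eta_i$ are distinct, that (1) is strict, and that no $c_{ij}$ is the average of $\langle v_{ij},y_l\rangle$ over an interval.

Let an optimal path switch from $i$ to $j$ at $t$, with maximal runs $(r,t]$ and $(t,s]$. Form $F$ from $(v_{ij},c_{ij})$. The following modifications cannot raise the score.

- Moving the switch to $k\in(r,s)$ changes the score by $-\Delta_{ij}(F(k)-F(t))$.
- Moving it to $s$ deletes the run of $j$, and changes the score by $-\Delta_{ij}(F(s)-F(t))+d(i,j,q_{s+1})$.
- Moving it to $r$ deletes the run of $i$, and changes the score by $-\Delta_{ij}(F(r)-F(t))+d(q_r,i,j)$.

By our assumptions, $t$ is therefore a valley, and $t\in J_\lambda$ by Lemma 1.

For a general sticky triple, add $\varepsilon$ to $w(i,j)$ for all distinct states $i,j$. Each detour cost in (1) rises by at least $\varepsilon$. Now move each $\eta_i$ by less than $\varepsilon/(4\lambda)$ and each $\kappa_i$ by less than $\varepsilon$, so that the three assumptions hold. Some block path is optimal along a sequence $\varepsilon\to0$, and it remains optimal in the limit.

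**(b)** We use the expectation-maximization inequality, as in [19]. First let $(\eta,\kappa,w)$ be bounded on the support of $\nu$. Let $Q^*$ maximize $Z(Q)=\int e^{S_\theta(Q)}\nu(d\theta)$, and let $\nu^*$ be the probability measure proportional to $e^{S_\theta(Q^*)}\nu(d\theta)$.

The average $\bar S=\int S_\theta\,d\nu^*$ is the score of a sticky triple, by convexity. So a block path $Q$ maximizes $\bar S$. By Jensen's inequality,
$$\log\frac{Z(Q)}{Z(Q^*)}=\log\int e^{S_\theta(Q)-S_\theta(Q^*)}\,d\nu^*\ge\bar S(Q)-\bar S(Q^*)\ge0.$$
For general $\nu$, restrict it to increasing bounded sets and use monotone convergence and the finiteness of the set of paths.

**(c)** Let $\mathcal C$ be the convex support of $\phi$. Fix a unit $v$ and a number $c$ in the interior of the interval $\langle v,\mathcal C\rangle$. The map $\nabla\psi$ is onto the interior of $\mathcal C$ [20, Theorem 9.2]. The function $(\psi(\eta+\Delta v)-\psi(\eta))/\Delta$, for $\Delta>0$, is continuous on a convex domain and tends to $\langle v,\nabla\psi(\eta)\rangle$ as $\Delta\to0$. It therefore takes the value $c$ at some $(\eta,\Delta)$.

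Take the symmetric two-state HMM with $\eta_1=\eta$, $\eta_2=\eta+\Delta v$, uniform initial distribution and $\log(a_{11}/a_{12})=\lambda\Delta$. It is $\lambda$-sticky. With $b_l=1\{q_l=2\}$, summation by parts gives
$$\frac{S(Q)}{\Delta}=\text{const}+\sum_lb_l(u_l(v)-c)-\sum_l\big(\lambda|b_{l+1}-b_l|-z_l(b_{l+1}-b_l)\big).$$
By (2), the last sum is nonnegative and vanishes for $b_l=1\{u_l(v)>c\}$. So if $c$ is not an entry of $u(v)$, this is the unique Viterbi path.

The entries of $u(v)$ lie between the extreme values of $\langle v,y_l\rangle$, hence in $\langle v,\mathcal C\rangle$. For $t\in J_\lambda$ we can therefore choose $v$ and such a $c$ with $u_t(v)<c<u_{t+1}(v)$.

**(d)** Sequences with the same summary give the same score to each block path, so they share a Viterbi path by (a).

Conversely, suppose two sequences share a Viterbi path under every $\lambda$-sticky HMM. If their fits $u(v)$ differed in some entry, a generic $c$ between the two values would give different unique Viterbi paths in the construction of (c). Hence all fits agree, and so do the sets $J_\lambda$.

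For $t\in J_\lambda$, the set of unit $v$ with $u_t(v)<u_{t+1}(v)$ is nonempty and relatively open, so it spans $\mathbb R^D$. For these $v$, (2) gives $\langle v,Y_t\rangle=\sum_{l\le t}u_l(v)-\lambda$. Thus the fits determine $Y_t$. They also determine $Y_T$, because $z_T=0$. ∎

### Random walk estimates

Let $W$ be a two-sided standard Brownian motion in $\mathbb R^D$ with $W_0=0$, and put $F_{v,c}(s)=\langle v,W_s\rangle-cs$. Below, $v$ is always a unit vector and $k$ is an integer.

By definition $\gamma_D(\lambda)=P(E)$. Here $E$ is the event that, for some $(v,c)$, each of the sequences $F_{v,c}(1),F_{v,c}(2),\dots$ and $F_{v,c}(-1),F_{v,c}(-2),\dots$ exceeds $h$ before taking a nonpositive value. We call such a pair a *witness*. Lemma 2 applies unchanged to two-sided sequences.

Define
$$p_D(n)=P(\exists v:\ \langle v,W_k\rangle>0\text{ for }0<|k|\le n),$$
$$V_n=\{\exists(v,c):\ F_{v,c}(k)>0\text{ for }0<|k|\le n\}.$$
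Let $X_n$ be a sum of independent Bernoulli variables with parameters $1/(2k)$, $1\le k\le n$, each used twice. Let $X'_n$ be such a sum with parameters $1/k$, $2\le k\le n+1$, each used once. We use two results of [16], for $n>D$.

- By their Theorem 1.6, $p_D(n)=2P(X_n\in\{D-1,D-3,\dots\})$.
- By their Theorem 1.2, the convex hull of $\{(k,Y_k):0\le k\le n\}$ has on average $2(n+1)P(X'_n\in\{D,D-2,\dots\})$ vertices. This holds for any i.i.d. increments that put no mass on an affine hyperplane.

Each of these $n+1$ points is a vertex with probability at least $P(V_n)$ in the Gaussian case. Hence
$$P(V_n)\le2P(X'_n\in\{D,D-2,\dots\}).\tag{3}$$
We have $P(X_n=0)\sim1/(\pi n)$, and the odds of the summands of $X_n$ add up to $\log n+O(1)$. So for fixed $D$,
$$p_D(n)\sim\frac{2(\log n)^{D-1}}{\pi(D-1)!\,n}.\tag{4}$$
Similarly the expected number of vertices is $O((\log n)^D)$, and $P(V_n)=O((\log n)^D/n)$.

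**Lemma 3.** *Let $h\ge1$ and let $n\ge16D$ be an integer. The probability that some $F_{v,c}$ stays in an interval of length $h$ at all integers of $[0,66nh^2]$ is at most $e^{-n/8}$.*

*Proof.* Put $b=\lceil32h^2\rceil$. The vectors
$$(W_{(2j+2)b}-2W_{(2j+1)b}+W_{2jb})/\sqrt{2b},\qquad0\le j<n,$$
are the rows of an $n\times D$ standard Gaussian matrix. On the event in question, each row has inner product at most $1/4$ in absolute value with $v$. The smallest singular value is then at most $\sqrt n/4$. It is at most $\sqrt n-\sqrt D-x$ with probability at most $e^{-x^2/2}$ [21, Theorem II.13]. Take $x=\sqrt n/2$. ∎

### Proof of Theorem 2(a)

We compare $E$ with the event $E'$ that defines $p_D(\lfloor h^2\rfloor)$, whose witnesses have $c=0$. The idea is that both events fix the direction $v$ long before time $h^2$, after which the problem is one-dimensional. Set
$$L=\log h,\quad\rho=\log L,\quad m=\lfloor h^2L^{-3/2}\rfloor,\quad c_0=3\rho^2/h,\quad\delta=L^{-7/8},\quad\Gamma=L^{D-1}/h^2.$$
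By (4), $p_D(m)\,m/h^2\asymp\Gamma$. We assume throughout that $h$ is large.

**Step 1: typical paths.** Let $\mathcal T$ be the event that the following hold.

- (T1) $\|W_s\|\le\rho\sqrt{\max(|s|,m)}$ for $|s|\le\rho^2h^2$.
- (T2) $\|W_s-W_{s'}\|\le L$ whenever $|s|,|s'|\le\rho^2h^2$ and $|s-s'|\le1$.
- (T3) No $F_{v,c}$ stays in an interval of length $h$ at all integers of $[h^2,\rho^2h^2]$, or at all integers of $[-\rho^2h^2,-h^2]$.

Put $n_0=\lfloor h^2/L^4\rfloor$. Both (T2) and the bound $\sup_{|s|\le n_0}\|W_s\|\le\sqrt m$ fail with probability $e^{-\Omega(L^2)}$. Given this bound, (T1) follows from
$$\|W_s-W_{\pm n_0}\|\le(\rho-1)\sqrt{\max(|s|,m)}\qquad(n_0\le\pm s\le\rho^2h^2).$$
This condition and (T3) are independent of $V_{n_0}$. They fail with probability $e^{-\Omega(\rho^2)}$, by Gaussian tail bounds on $O(\rho)$ dyadic ranges and by Lemma 3. That probability is smaller than every power of $1/L$, while $P(V_{n_0})=O(L^{D+4}/h^2)$. Thus $P(V_{n_0}\setminus\mathcal T)=o(\Gamma)$.

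By Lemma 2, $P(E\setminus V_{n_0})=e^{-\Omega(L^2)}$. So any event contained in $E\cup V_{n_0}$ may be intersected with $\mathcal T$ at a cost of $o(\Gamma)$.

Let $n_1=\lfloor h^2/(4\rho^2)\rfloor$. On $\mathcal T$ we have $\|W_s\|\le\lambda$ for $|s|\le n_1$. By Lemma 2, every witness of $E$, and trivially every witness of $E'$, then satisfies
$$F_{v,c}(k)>0\quad(0<|k|\le n_1),\qquad|c|\le\lambda/n_1\le c_0.\tag{5}$$
The bound on $c$ comes from $k=\pm n_1$.

**Step 2: the drift is harmless up to time $m$.** Define the margin
$$M=\max_v\min_{0<|k|\le m}\langle v,W_k\rangle/|k|,$$
with a measurable maximizer $v^*$. Put $g(x)=P(M>x)$, so that $g(0)=p_D(m)$. We claim that
$$g(-c_0)-g(c_0)=O(\rho^5L^{-1/6})\,p_D(m).\tag{6}$$

Let $\zeta\sim\mathcal N(0,c_0^2I_D)$ be independent of $W$. The walk $(W_k+|k|\zeta)_{|k|\le m}$ has margin at least $M+\langle v^*,\zeta\rangle$, and $\langle v^*,\zeta\rangle$ is $\mathcal N(0,c_0^2)$ and independent of $W$. With $U=W_m+W_{-m}$, the density of this walk relative to the original one is
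$$\Lambda=\mathbb E_\zeta\,e^{\langle\zeta,U\rangle-m\|\zeta\|^2}\le e^{c_0^2\|U\|^2/2}.$$
We have $\mathbb E\Lambda^2=O(1)$ and $P(\|U\|^2>\rho Lm)=h^{-\Omega(\rho)}$. By Cauchy-Schwarz, for a standard normal $Z$ and all $x$,
$$\mathbb E\,g(x-c_0Z)\le e^{\varepsilon}g(x)+h^{-10},\qquad\varepsilon=c_0^2\rho Lm/2=O(\rho^5L^{-1/2}).$$

Let $x_j$ be a random walk started at $c_0$ with $\mathcal N(0,c_0^2)$ steps. Then $e^{-\varepsilon j}g(x_j)-jh^{-10}$ is a supermartingale. The walk enters $(-\infty,-c_0]$ within $I=\lfloor L^{1/3}\rfloor$ steps with probability $1-O(I^{-1/2})$. Since $g$ is nonincreasing, optional stopping gives
$$g(c_0)\ge e^{-\varepsilon I}\big(1-O(I^{-1/2})\big)g(-c_0)-Ih^{-10}.$$
Together with $g(c_0)\le p_D(m)\le g(-c_0)$, this proves (6).

**Step 3: the direction is fixed by time $m$.** Call $v$ *admissible* if $\langle v,W_k\rangle>-c_0|k|$ for $0<|k|\le m$. By (5), the direction of every witness is admissible on $\mathcal T$.

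Suppose $M>c_0$ and $v$ is admissible, at angle $\vartheta$ from $v^*$. Then $\langle v+v^*,W_k\rangle>0$ for $0<|k|\le m$. For $D=1$ this forces $v=v^*$. For $D\ge2$ it gives an arc of length $\vartheta/2$, starting at $v^*$, of directions that are positive on all these $W_k$.

An independent uniformly random hyperplane through the origin meets this arc with probability $\vartheta/(2\pi)$. On the other hand, the projection of $W$ onto the hyperplane is a standard Brownian motion in dimension $D-1$. So the hyperplane contains a positive direction with probability $p_{D-1}(m)$. Therefore
$$P(M>c_0,\ \|v-v^*\|>\delta\text{ for some admissible }v)\le\frac{2\pi p_{D-1}(m)}{\delta}=O(L^{-1/8})\,p_D(m).\tag{7}$$

Let $\mathcal G$ be the event that $M>c_0$, that $\|W_{\pm m}\|\le\rho\sqrt m$, and that all admissible $v$ are within $\delta$ of $v^*$. Let
$$\mathcal B=\{M>-c_0,\ \|W_{\pm m}\|\le\rho\sqrt m\}\setminus\mathcal G.$$
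Both events depend only on $W$ on $[-m,m]$, and $\mathcal T\cap(E\cup E')\subset\mathcal G\cup\mathcal B$. By (6) and (7), $P(\mathcal B)=O(L^{-1/8})p_D(m)$.

**Step 4: the event $\mathcal B$ is negligible.** Put $W^\circ_{\pm k}=W_{\pm(m+k)}-W_{\pm m}$ for $k\ge0$. By (5) and (T1), $\mathcal T\cap(E\cup E')$ is contained in
$$\mathcal U=\{\exists v,\ |c|\le c_0:\ \langle v,W^\circ_k\rangle-ck>-2\rho\sqrt m\ \text{ for }|k|\le n_1-m\}.$$
This event is independent of $\mathcal B$.

Let $m'=\lceil\rho^2m\rceil$ and $n'=\lfloor(n_1-m)/m'\rfloor$. Take independent $U_+,U_-\sim\mathcal N(0,m'I_D)$ and set
$$\widehat W_{\pm j}=U_\pm+W^\circ_{\pm(j-1)m'},\qquad1\le j\le n'.$$
This is a two-sided Gaussian walk with step covariance $m'I_D$.

Given $W^\circ$ and a pair $(v,c)$ as in $\mathcal U$, both $\langle v,U_\pm\rangle\ge3\sqrt{m'}$ with probability $(1-\Phi(3))^2$. In that case $\langle v,\widehat W_j\rangle-cm'j>0$ for $0<|j|\le n'$, because $c_0\sqrt{m'}\le1$. Hence
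$$P(\mathcal U)=O(P(V_{n'}))=O(\rho^{D+4}m/h^2),$$
and $P(\mathcal B\cap\mathcal U)=O(\rho^{D+4}L^{-1/8}\Gamma)=o(\Gamma)$.

**Step 5: a one-dimensional calculation.** Let $B,B'$ be independent standard Brownian motions. Let $\Pi(x,x')$ be the probability that, for some $c$, both $x+B_s-cs$ and $x'+B'_s+cs$ hit $h$ before $0$. Set $\Pi=0$ if $x\le0$ or $x'\le0$.

The first process succeeds on a half-line of values of $c$, and for given $c$ it does so with probability $\varphi_x(c)=(e^{2cx}-1)/(e^{2ch}-1)$. By independence,
$$\Pi(x,x')=\int_{-\infty}^{\infty}\varphi_{x'}(-c)\,(-\varphi_x'(c))\,dc.$$
Substitute $z=2ch$, $a=x/h$ and $a'=x'/h$, and write $G(z)=z/(e^z-1)$. Then $\varphi_x=aG(z)\int_0^1e^{azs}ds$.

For $a,a'\le1/4$, the integrand in $z$ divided by $aa'$ is $O((1+|z|)^2e^{-3|z|/4})$. It tends to $-G(-z)G'(z)$ as $a,a'\to0$. The even part of this limit is $\frac12(z/2)^2/\sinh^2(z/2)$, whose integral is $\pi^2/3$. By dominated convergence,
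$$\Pi(x,x')=\big(\tfrac{\pi^2}{3}+o(1)\big)\,xx'/h^2\qquad\text{uniformly for }0<x,x'\le2\rho\sqrt m.\tag{8}$$

**Step 6: comparison.** On $\mathcal G$, put $x=\langle v^*,W_m\rangle$ and $x'=\langle v^*,W_{-m}\rangle$. Both lie in $(0,\rho\sqrt m]$. Given $W$ on $[-m,m]$, the processes
$$B_s=\langle v^*,W_{m+s}-W_m\rangle,\qquad B'_s=\langle v^*,W_{-m-s}-W_{-m}\rangle$$
are independent standard Brownian motions.

Let $\omega=2\delta\rho^2h$. On $\mathcal G\cap\mathcal T$, let $v$ be admissible, $|c|\le c_0$, $s\ge0$ and $|k-(m+s)|\le1$, with $k$ and $m+s$ at most $\rho^2h^2$. Then (T1) and (T2) give
$$|F_{v,c}(k)-(x+B_s-cs)|\le\delta\rho^2h+L+c_0(m+1)<\omega.\tag{9}$$
The same holds on the left for $x'+B'_s+cs$.

Suppose $E$ holds on $\mathcal G\cap\mathcal T$. On each side, its witness first exceeds $h$ after time $m$, by (T1) and (5), and no later than $\rho^2h^2$, by (T3). By (9), the event defining $\Pi(x+\omega,x'+\omega)$ occurs.

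Conversely, suppose that on $\mathcal G\cap\mathcal T$ the event defining $\Pi(x-\omega,x'-\omega)$ occurs with some $c$, say $c\ge0$. By (T3), both hitting times are at most $\rho^2h^2-m$. At the right-hand hitting time $s$, (T1) gives $h\le\rho\sqrt{m+s}-cs$. Hence $s\ge m$ and
$$c\le(\rho\sqrt{2s}-h)/s\le\rho^2/(2h)\le c_0.$$
If $c<0$, the left side gives the same bound on $|c|$. Now $F_{v^*,c}(k)>0$ for $0<|k|\le m$ because $M>c_0$, and (9) shows that $(v^*,c)$ is a witness of $E$.

Put $\Xi=h^{-2}\,\mathbb E[xx';\mathcal G]$. Since $\omega\rho\sqrt m=o(m)$, shifting $x$ and $x'$ by $\pm\omega$ and taking positive parts changes $xx'$ by $o(m)$. Also $P(\mathcal G)\le p_D(m)$ and $\mathcal G\subset V_{n_0}$. Steps 1 and 4, together with (8), now give
$$P(E)=\big(\tfrac{\pi^2}{3}+o(1)\big)\Xi+o(\Gamma).$$

For $E'$, apply (9) with $c=0$. On $\mathcal G\cap\mathcal T$, it places $E'$ between the events that both Brownian motions stay positive for time $\lfloor h^2\rfloor-m$ when started from $(x-\omega,x'-\omega)$ and from $(x+\omega,x'+\omega)$. A Brownian motion started at $0<x=o(h)$ does so with probability $(\sqrt{2/\pi}+o(1))x/h$. Therefore
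$$p_D(\lfloor h^2\rfloor)=\big(\tfrac2\pi+o(1)\big)\Xi+o(\Gamma).$$
The left side has order $\Gamma$, so $P(E)\sim\frac{\pi^3}{6}p_D(\lfloor h^2\rfloor)$. Inserting (4) and $h=2\lambda$ completes the proof. ∎

### Proof of Theorem 2(b)

Call $0$, $T$ and the $K$ change positions *boundaries*, and let $C$ be a large constant depending on $D$. Extend the noise to a two-sided sequence.

Suppose $t$ is at distance $n\ge Ch^2L$ from the nearest boundary. Within distance $n$ of $t$, the signal only shifts $c$. So the event $t\in J_\lambda$ coincides with the event $E$ for the noise centered at $t$, unless some $F_{v,c}$ stays in $[0,h]$ for $n-1$ steps on one side. By Lemma 3,
$$|P(t\in J_\lambda)-\gamma_D(\lambda)|\le2e^{-\Omega(n/h^2)}.$$
These errors sum to $O(K+1)$.

There are $O((K+1)h^2L)$ other positions. By part (a), they contribute $O((K+1)L^D)$ to $\gamma_D(\lambda)T$. Cover them by $O((K+1)L^2)$ windows of constant signal, each of length at most $\max(1,h^2/(CL))$.

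In each window the hypothesis of Lemma 2 fails with probability $O(h^{-2})$. When it holds, the cuts in the window are vertices of its convex hull, of which there are $O(L^D)$ on average. These positions therefore contribute $O((K+1)L^{D+2})$ to $\mathbb E|J_\lambda|$. ∎

### Proof of Theorem 3

Adding a coordinate adds directions, so $\gamma_D(\lambda)$ is nondecreasing in $D$. The cases $x=\pm\infty$ thus follow from those with finite $x$, and we may assume $D\le2\ell$. Put
$$n_-=\lfloor\lambda^2/\ell^3\rfloor,\qquad n_+=\big\lceil66\lceil\ell^2\rceil h^2\big\rceil.$$

A direction that is positive for $n_+$ steps on both sides is a witness of $E$ with $c=0$, unless it stays in $[0,h]$ on one side. Lemma 3 bounds the probability of this exception by $2e^{-\ell^2/8}$.

In the other direction, Lemma 2 shows that $E$ implies $V_{n_-}$ unless $\max_{|k|\le n_-}\|W_k\|>\lambda$. A union bound over coordinates gives this exception probability at most $4De^{-\ell^2/4}$.

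Write $X=X_{n_+}$ and $X'=X'_{n_-}$. Using the formula for $p_D$ and (3),
$$2P(X\in\{D-1,D-3,\dots\})-e^{-\Omega(\ell^2)}\le\gamma_D(\lambda)\le2P(X'\in\{D,D-2,\dots\})+e^{-\Omega(\ell^2)}.\tag{10}$$
Both $X$ and $X'$ are sums of independent Bernoulli variables whose parameters have sum $\ell+O(\log\ell)$ and bounded sum of squares.

**(b)** Their laws are unimodal, with largest atom $o(1)$. So the two sides of (10) are $P(X\le D)+o(1)$ and $P(X'\le D)+o(1)$. Both tend to $\Phi(x)$ by the central limit theorem.

**(a)** Locally uniformly in $z>0$, both $\log\mathbb Ez^X$ and $\log\mathbb Ez^{X'}$ equal $(z-1)\ell+O(\log\ell)$. For the upper bound,
$$P(X'\le D)\le\alpha^{-D}\,\mathbb E\alpha^{X'}=e^{-\ell(1-\alpha+\alpha\log\alpha)+o(\ell)}.$$

For the lower bound, tilt the law of $X$ by $z^X$. The tilted law is again that of a Bernoulli sum, with mean $z\ell+O(\log\ell)$. Choose $z=\alpha+o(1)$ so that this mean equals $D-1$. An integer mean of a Bernoulli sum is a mode [22], so by Chebyshev's inequality it has tilted probability $\Omega(\ell^{-1/2})$. Hence
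$$P(X=D-1)\ge\Omega(\ell^{-1/2})\,z^{-(D-1)}\,\mathbb Ez^X=e^{-\ell(1-\alpha+\alpha\log\alpha)+o(\ell)}.$$
Insert both estimates in (10). ∎

### Proof of Proposition 1

The endpoints of each final interval are vertices of its hull, and Lemma 2 covers the valleys in its interior. So the cuts contain $J_\lambda$. The bisection costs $O(T)$ per level, and convex hulls of $n$ points in dimension at most three take $O(n\log n)$ time.

For the count, consider the first level of the full bisection tree at which all intervals have length at most $\max(1,\lambda^2/(C\log\lambda))$, for a large constant $C$. It has $O(1+T\lambda^{-2}\log\lambda)$ intervals. By Bernstein's maximal inequality, each fails the stopping test with probability $O(\lambda^{-2})$, so failures contribute $O(1)$ expected cuts per interval.

If an interval passes the test, the recursion stops there or at an ancestor. A vertex of an ancestor's hull that lies in the interval is also a vertex of the interval's own hull. That hull has $O((\log\lambda)^D)$ vertices on average. ∎

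## References

1. Pelleg D, Moore A: Accelerating exact k-means algorithms with geometric reasoning. *Proc. KDD* 1999, 277-281.
2. Mahmud MP, Schliep A: Fast MCMC sampling for hidden Markov models to determine copy number variations. *BMC Bioinformatics* 2011, 12:428.
3. Wiedenhoeft J, Brugel E, Schliep A: Fast Bayesian inference of copy number variants using hidden Markov models with wavelet compression. *PLoS Comput Biol* 2016, 12:e1004871.
4. Bello L, Wiedenhöft J, Schliep A: Compressed computations using wavelets for hidden Markov models with continuous observations. *PLoS ONE* 2023.
5. Lifshits Y, Mozes S, Weimann O, Ziv-Ukelson M: Speeding up HMM decoding and training by exploiting sequence repetitions. *Algorithmica* 2009, 54:379-399.
6. Chambolle A: Total variation minimization and a class of binary MRF models. *Proc. EMMCVPR* 2005, 136-152.
7. Vu VQ: Computational sufficiency, reflection groups, and generalized lasso penalties. arXiv:1809.02857.
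8. Harchaoui Z, Lévy-Leduc C: Multiple change-point estimation with a total variation penalty. *J Am Stat Assoc* 2010, 105:1480-1493.
9. Lin K, Sharpnack J, Rinaldo A, Tibshirani RJ: Approximate recovery in changepoint problems, from ℓ2 estimation error rates. arXiv:1606.06746.
10. Tatti N: Fast sequence segmentation using log-linear models. *Data Min Knowl Discov* 2013; arXiv:1902.03285.
11. Pishchagina L, Romano G, Fearnhead P, Runge V, Rigaill G: Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.
12. Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.
13. Neveu J, Pitman J: Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII* 1989, 239-247.
14. Schertzer E: Renewal structure of the Brownian taut string. arXiv:1509.07343.
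15. Lifshits M, Podchishchailov A: Asymptotic distribution of the derivative of the taut string accompanying Wiener process. 2024.
16. Kabluchko Z, Vysotsky V, Zaporozhets D: Convex hulls of random walks: expected number of faces and face probabilities. *Adv Math* 2017, 320:595-629.
17. Kabluchko Z, Vysotsky V, Zaporozhets D: Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom Funct Anal* 2017, 27:880-918.
18. Johnson NA: A dynamic programming algorithm for the fused lasso and L0-segmentation. *J Comput Graph Stat* 2013, 22:246-260.
19. Lember J, Gasbarra D, Koloydenko A, Kuljus K: Estimation of Viterbi path in Bayesian hidden Markov models. *Metron* 2019, 77:137-169.
20. Barndorff-Nielsen O: *Information and Exponential Families in Statistical Theory.* Wiley; 1978.
21. Davidson KR, Szarek SJ: Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. 1.* North-Holland; 2001:317-366.
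22. Darroch JN: On the distribution of the number of successes in independent trials. *Ann Math Stat* 1964, 35:1317-1321.
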